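\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\Err}{Err}

\title{\bf Preserving the Identity of Stable $k$-means Clusters\\ Takes $\Theta(\sqrt{mk})$ Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
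Known feature selection algorithms for $k$-means preserve the cost of the optimal clustering. We determine how many features are needed to preserve the \emph{clusters themselves}. For $m$ points whose optimal partition is stable under constant-factor perturbations of the distances, $\Theta(\sqrt{mk})$ rescaled features are sufficient and, in the worst case, necessary. A deterministic, unsupervised, polynomial-time algorithm finds them. With $r$ features below this threshold and clusters of equal size, the worst-case number of misclassified points is $\Theta(mk/r)$. The proofs rest on a sparsification lemma that controls every data point separately, and on a structural bound that charges the error only to the places where two partitions differ.
\end{abstract}

\section{Introduction}
Feature selection for $k$-means keeps a few coordinates of a high-dimensional dataset, rescales them, and clusters the result. Its effect on the \emph{value} of the objective is well studied. After the randomized methods of~\cite{BMD09,BZMD15}, Boutsidis and Magdon-Ismail~\cite{BM13} gave deterministic algorithms and showed that $O(k)$ features preserve the optimal cost up to a constant. Cohen et al.~\cite{CEMMP15} then obtained the factor $1+O(\sqrt{k/r})$ with $r$ features.

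The output of a clustering, however, is a label for each point, and a partition of nearly optimal cost can mislabel many points. Boutsidis and Magdon-Ismail~\cite[Section 1.1]{BM13} single out the direct comparison of the two partitions as the more interesting and more difficult question, and leave it open. The question needs an assumption that excludes near ties. We use the stability of Bilu and Linial~\cite{BL12}: the optimal partition survives every small multiplicative change of the distances. Under this assumption, the best bound we know of for exact recovery comes from preserving all distances with the method of~\cite{BSS12}. It uses $O(m)$ features for $m$ points.

We settle the question for stable instances. In the following summary the stability parameter is a constant.
\begin{itemize}
\item {\bf Exact recovery (Theorems~\ref{thm:sup} and~\ref{thm:unsup}).} One can deterministically select $O(\sqrt{mk})$ features on which the optimal partition is \emph{identical} to the original one. Nothing is assumed about the sizes or scales of the clusters.
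\item {\bf Partial recovery (Theorem~\ref{thm:unsup}).} With $r$ features, the misclassification rate is $O(k/r)$. The cost guarantee of~\cite{CEMMP15} yields $O(\sqrt{k/r})$.
\item {\bf A local guarantee for every dataset (Theorem~\ref{thm:local}).} Without any stability, the selected features preserve the \emph{difference} between the costs of two partitions, up to a small multiple of a distance between them. In prior work the error is a multiple of the entire cost.
\item {\bf Matching lower bounds (Theorems~\ref{thm:low1} and~\ref{thm:low2}).} Neither $\sqrt{mk}$ nor $k/r$ can be improved, even by an algorithm that knows the optimal partition and has unlimited time.
\end{itemize}

The upper bounds have two ingredients. Lemma~\ref{lem:struct} is a structural bound in which the residual of a point appears only if the point is separated from at least half of its cluster. To use it we must control all $m$ residuals individually, whereas the sampling lemmas behind~\cite{BM13,CEMMP15} control spectral and Frobenius norms. Lemma~\ref{lem:sparse} provides this control, with no logarithmic loss.

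\subsection{Background}
Let $A\in\R^{m\times n}$ have rows $p_1,\dots,p_m$, let $2\le k<m$, and put $\delta_{ij}=\nm{p_i-p_j}^2$. A $k$-partition $\cS=\{S_1,\dots,S_k\}$ divides $\{1,\dots,m\}$ into non-empty clusters. Let $P_\cS$ be the $m\times m$ matrix whose $(i,j)$ entry is $1/|S_a|$ if $i,j\in S_a$ for some $a$, and zero otherwise. The $k$-means cost, the sum of squared distances to the centroids, is
\begin{equation}\label{eq:cost}
\cF(\cS)=\fn{A-P_\cS A}^2=\sum_{i<j}(P_\cS)_{ij}\,\delta_{ij}.
\end{equation}
A \emph{selection of $r$ features} is a non-negative diagonal matrix $W\in\R^{n\times n}$ with at most $r$ non-zero entries. The reduced dataset is $AW^{1/2}$, and $\cF_W$ denotes its $k$-means cost. An algorithm is \emph{supervised} if it is given the partition to be preserved, and \emph{unsupervised} otherwise.

\begin{definition}\label{def:stable}
Let $0<\eps\le1$. A $k$-partition $\cS$ is \emph{$\eps$-stable} if it is the unique $k$-partition minimizing $\sum_{i<j}(P_\cS)_{ij}\delta'_{ij}$ for every choice of numbers $\delta_{ij}\le\delta'_{ij}\le(1+\eps)\delta_{ij}$.
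\end{definition}
In particular, a stable partition is the unique optimum of $\cF$. We compare two $k$-partitions through the misclassification rate
\[
\mis(\cS,\cT)=\min_\pi\frac1k\sum_{a=1}^k\frac{|S_a\setminus T_{\pi(a)}|}{|S_a|},
\]
where $\pi$ ranges over permutations. If the clusters of $\cS$ have equal size, this is the fraction of misclassified points. We also use
\[
D(\cS,\cT)=\sum_{i<j}|(P_\cS-P_\cT)_{ij}|\,\delta_{ij},\qquad
\chi(\cS,\cT)=\fn{P_\cS-P_\cT}^2,\qquad D_\lambda=D+\lambda\chi .
\]
The letters $C$ and $c$, when used as constants, are positive and absolute, and may change between occurrences. Running times are in real arithmetic, with eigenvalue computations (including roots of univariate polynomials) treated as exact.

\section{Statement of our main results}

\subsection{Supervised Feature Selection}
We start with the case in which the partition is known.
\begin{theorem}\label{thm:sup}
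There is a deterministic polynomial-time algorithm that, given $A$, $\eps$, an $\eps$-stable $k$-partition $\cS$, and
\[
r\ge C\left(\frac{\sqrt{mk}}{\eps}+\frac{k}{\eps^3}\right),
\]
returns a selection $W$ of $r$ features for which $\cS$ is the unique minimizer of $\cF_W$. Here $m$ may be replaced by the number of distinct points.
\end{theorem}
The first term dominates when $m\ge k/\eps^4$. For comparison, preserving all pairwise distances by~\cite{BSS12} uses $O(m/\eps^2)$ features.

\subsection{Unsupervised Feature Selection}
The unsupervised algorithm has a guarantee on every input. Define
\[
\Err(\cS,\cT)=\big[\cF_W(\cT)-\cF_W(\cS)\big]-\big[\cF(\cT)-\cF(\cS)\big],
\]
and let $A_d$ be the best approximation to $A$ of rank at most $d$.
\begin{theorem}\label{thm:local}
There is a deterministic polynomial-time algorithm that, given any $A$, an integer $d\ge1$, and $r\ge Cd$, returns a selection of $r$ features with the following property. Let $\lambda=\fn{A-A_d}^2/d$. For every $k$ and all $k$-partitions $\cS,\cT$,
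\begin{align}
|\Err(\cS,\cT)|&\le C\Big(\sqrt{d/r}+\sqrt{md}/r\Big)\,D_\lambda,\label{eq:local1}\\
|\Err(\cS,\cT)|&\le C\sqrt{d/r}\,\Big(D_\lambda+\sqrt{d\lambda D_\lambda}\Big).\label{eq:local2}
\end{align}
\end{theorem}
For $d=k$ we have $D\le\cF(\cS)+\cF(\cT)$ and $\lambda\chi\le2k\lambda\le2\cF(\cS)$, so~\eqref{eq:local2} contains the factor $1+O(\sqrt{k/r})$ of~\cite{CEMMP15}. The new feature is that both bounds shrink as $\cT$ approaches $\cS$. This is what lets us compare labels.

\begin{theorem}\label{thm:unsup}
Run the algorithm of Theorem~\ref{thm:local} with $d=\lceil2k/\eps\rceil$ and $r\ge Ck/\eps^3$. If $A$ has an $\eps$-stable $k$-partition $\cS$, then every $k$-partition $\cT$ minimizing $\cF_W$ satisfies
\[
\mis(\cS,\cT)\le\frac{Ck}{\eps^4r}.
\]
If also $r\ge C\sqrt{mk}/\eps^{3/2}$, then $\cT=\cS$.
\end{theorem}

\subsection{Lower Bounds}
The next two results apply to every selection, however it is computed.
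\begin{theorem}\label{thm:low1}
Let $\eps\le1/4$ and $m\ge k/\eps^2$. There is a dataset with at most $m$ distinct points and an $\eps$-stable $k$-partition $\cS$ such that, on any set of fewer than $\sqrt{mk}/(17\eps)$ features, two clusters of $\cS$ have intersecting convex hulls. No linear map of these features makes $\cS$ the unique optimum.
\end{theorem}
So, counting repeated points once, Theorem~\ref{thm:sup} is optimal in $m$, $k$ and $\eps$ simultaneously when $\eps\le1/4$ and $m\ge k/\eps^4$. In the next theorem $m$ counts all points.
\begin{theorem}\label{thm:low2}
Let $k$ divide $m$, and let $k\le r\le\sqrt{mk}/384$. There is a dataset of $m$ points with a $1$-stable partition $\cS$ into $k$ clusters of equal size such that, for every selection $W$ of $r$ features, some minimizer $\cT$ of $\cF_W$ has $\mis(\cS,\cT)\ge ck/r$.
\end{theorem}
Theorems~\ref{thm:unsup} and~\ref{thm:low2} combine as follows.
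\begin{corollary}\label{cor}
Consider $1$-stable instances with $k$ clusters of equal size. With the best selection of $r$ features, the worst-case number of points misclassified by an optimal partition of the reduced data is
\[
\Theta(mk/r)\quad\text{if }k\le r\le c\sqrt{mk},\qquad\qquad 0\quad\text{if }r\ge C\sqrt{mk}.
\]
\end{corollary}

\subsection{Discussion}
The transition in Corollary~\ref{cor} is abrupt. At $r=c\sqrt{mk}$ there are still $\Omega(\sqrt{mk})$ errors, and a constant factor more features removes them all. Extrapolating the rate $mk/r$ would have predicted exact recovery only at $r\approx mk$. There is also an exponential gap between selection and extraction, since $O(\eps^{-2}\log m)$ random combinations of the features preserve an $\eps$-stable partition~\cite{JL84}.

Definition~\ref{def:stable} perturbs distances between data points. One can instead perturb distances to potential centers, as in~\cite{ABS12}. Call $\cS$ \emph{$\eps$-center-stable} if it is the unique $k$-partition minimizing $\sum_a\inf_{y\in\R^n}\sum_{i\in S_a}\varphi(i,y)$ whenever $\nm{p_i-y}^2\le\varphi(i,y)\le(1+\eps)\nm{p_i-y}^2$. Corollary~\ref{cor} holds for this notion too, by the following fact.
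\begin{proposition}\label{prop:center}
For $0<\eps\le1$, every $\eps$-center-stable partition is $c\eps^3$-stable. The partition in Theorem~\ref{thm:low2} is $1$-center-stable.
\end{proposition}
We do not know the best powers of $\eps$ in Theorem~\ref{thm:unsup} or in the second term of Theorem~\ref{thm:sup}. Our results describe the optimum of the reduced problem; computing that optimum is a separate task.

\section{Preliminaries}

\subsection{A Regularized Singular Value Decomposition}\label{sec:ridge}
Fix $d\ge1$ and let $\lambda=\fn{A-A_d}^2/d$. As in ridge leverage score sampling~\cite{CMM17}, put
\[
K=(AA\T+\lambda I)^{1/2},\qquad H=K^+A,
\]
where $K^+$ is the pseudo-inverse. Then $A=KH$. A non-zero singular value $\sigma$ of $A$ becomes the singular value $\sigma/\sqrt{\sigma^2+\lambda}$ of $H$. The following facts can be read off the SVD, also when $\lambda=0$:
\begin{equation}\label{eq:ridge}
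\nm H_2\le1,\qquad\fn H^2\le2d,\qquad A(I-H\T H)=\lambda K^+H,\qquad\nm{\lambda K^+}_2\le\sqrt\lambda .
\end{equation}
Moreover, $\fn{BK}^2=\fn{BA}^2+\lambda\fn B^2$ for every matrix $B$ with $m$ columns.

\subsection{Comparing Two Partitions}
Fix $k$-partitions $\cS,\cT$. The matrices $P=P_\cS$ and $P'=P_\cT$ are orthogonal projections of rank $k$, with non-negative entries and unit row sums. Write $s_a=|S_a|$, $t_b=|T_b|$ and $n_{ab}=|S_a\cap T_b|$, and call $S_a\cap T_b$ a \emph{cell}. Let $a(i)$ and $b(i)$ be the clusters of $i$ in $\cS$ and $\cT$. Let $\mu_a$ be the centroid of $S_a$, let $\rho_i=p_i-\mu_{a(i)}$, and let $\cF_a=\sum_{i\in S_a}\nm{\rho_i}^2$. Define
\[
\cI=\{i:\ n_{a(i)b(i)}\le s_{a(i)}/2\},\qquad Y=(I-P')PA,\qquad
g=\min_{a\ne a'}\frac{\nm{\mu_a-\mu_{a'}}^2}{1/s_a+1/s_{a'}} .
\]
The set $\cI$ contains the points that $\cT$ separates from at least half of their cluster. The number $g$ is the smallest increase in cost caused by merging two clusters of $\cS$.

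Each ordered pair in $S_a$ that $\cT$ separates contributes $1/s_a^2$ to $\chi$. Also $\chi=2k-2\tr(PP')$, and $\tr(PP')=\sum_{a,b}n_{ab}^2/(s_at_b)$. Therefore
\begin{equation}\label{eq:chi}
\sum_{a,b}\frac{n_{ab}}{s_a}\Big(1-\frac{n_{ab}}{s_a}\Big)\le\chi,\qquad\qquad
\sum_{a,b}\frac{n_{ab}}{s_a}\Big(1-\frac{n_{ab}}{t_b}\Big)=\frac\chi2 .
\end{equation}

\begin{lemma}\label{lem:compare}
For all $k$-partitions $\cS,\cT$:
\begin{enumerate}
\item[(a)] $g\chi/2\le\fn Y^2\le\fn{(P-P')A}^2\le4D$;
\item[(b)] $\sum_{i\in\cI}\nm{\rho_i}^2\le2D$ and $\sum_{i\in\cI}1/s_{a(i)}\le2\chi$;
\item[(c)] $\mis(\cS,\cT)\le3\chi/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply~\eqref{eq:cost} to the dataset $PA$ and the partition $\cT$, and then use~\eqref{eq:chi}:
\begin{equation}\label{eq:Y}
\fn Y^2=\sum_b\sum_{a<a'}\frac{n_{ab}n_{a'b}}{t_b}\nm{\mu_a-\mu_{a'}}^2
\ge g\sum_{a,b}\frac{n_{ab}}{s_a}\cdot\frac{t_b-n_{ab}}{t_b}=\frac{g\chi}2 .
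\end{equation}
The second inequality holds because $Y=(I-P')(P-P')A$. Row $i$ of $(P-P')A$ is $\sum_j(P-P')_{ij}(p_j-p_i)$. By Cauchy--Schwarz its squared norm is at most $2\sum_j|(P-P')_{ij}|\delta_{ij}$. Summing over $i$ gives the third inequality.

(b) The sum of $\delta_{ij}$ over all pairs in $S_a$ is $s_a\cF_a$. The sum over pairs in one cell is at most $n_{ab}\sum_{i\in S_a\cap T_b}\nm{\rho_i}^2$. Hence the separated pairs contribute at least $\sum_i(1-n_{a(i)b(i)}/s_{a(i)})\nm{\rho_i}^2$ to $D$. For $i\in\cI$ the coefficient is at least $1/2$. The second claim follows in the same way from the inequality in~\eqref{eq:chi}.

(c) Match $a$ with $b$ when $n_{ab}>\max(s_a,t_b)/2$, and extend this partial matching to a permutation. Every unmatched cell has $(1-n_{ab}/s_a)+(1-n_{ab}/t_b)\ge1/2$. By~\eqref{eq:chi}, the sum of $n_{ab}/s_a$ over these cells is at most $3\chi$.
\end{proof}

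Write $D=D_++D_-$, where $D_+$ collects the terms with $P'_{ij}>P_{ij}$. Put $G=\cF(\cT)-\cF(\cS)=D_+-D_-$. The perturbation most favorable to $\cT$ inflates exactly the terms of $D_-$. So
\begin{equation}\label{eq:stable}
\cS\text{ is $\eps$-stable}\iff G>\eps D_-\ \text{ for all }\cT\ne\cS .
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\cS$ be $\eps$-stable and $d=\lceil2k/\eps\rceil$. Then $d\lambda\le\cF(\cS)\le dg$. Every $\cT$ satisfies $D\le3G/\eps$ and $D_\lambda\le27G/\eps$.
\end{lemma}
\begin{proof}
Since $PA$ has rank at most $d$, we have $d\lambda\le\cF(\cS)$. For the next inequality we may assume $\cF(\cS)>0$. Choose $a$ with $\cF_a\ge\cF(\cS)/k$. Some cut of $S_a$ separates at least half of the total weight $\delta_{ij}$ inside $S_a$, since a random cut does so on average. Merge the cheapest pair of clusters of $\cS$, and then make one side of this cut a new cluster. The resulting $k$-partition has $G\le g$ and $D_-\ge\cF_a/2$. By~\eqref{eq:stable}, $g\ge\eps\cF(\cS)/(2k)\ge\cF(\cS)/d$.

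For any $\cT$, \eqref{eq:stable} gives $D=G+2D_-\le3G/\eps$. Finally, $\lambda\le g$, so $\lambda\chi\le8D$ by Lemma~\ref{lem:compare}(a).
\end{proof}

\subsection{Row-wise Sparsification}
This is the tool that selects the features.
\begin{lemma}\label{lem:sparse}
Let $H,Z,E$ be matrices with $n$ columns, with $\nm H_2\le1$, $\fn H^2\le d$ and $\fn Z^2\le\ell$, where $d\ge1$. Let $E$ have rows $e_i$, at most $m$ of them distinct. For $r\ge Cd$, a deterministic polynomial-time algorithm finds a selection $W$ of $r$ features such that $\Delta=W-I$ satisfies
\begin{gather*}
\nm{H\Delta H\T}_2\le C\sqrt{d/r},\qquad\fn{Z\Delta E\T}\le C\sqrt{\ell/r}\,\fn E,\\
\nm{Z\Delta e_i}\le C\Big(\sqrt{\ell/r}+\sqrt{m\ell}/r\Big)\nm{e_i}\quad\text{for every }i .
\end{gather*}
We write $W={\sf RowwiseSampling}(H,Z,E,r)$.
\end{lemma}
The last bound is the new one. We obtain it by repeated partial coloring, following Reis and Rothvoss~\cite{RR20}. Each round is a deterministic walk of the kind used in~\cite{PV23,LWZ25}, with a variant of the barrier of~\cite{BSS12}.

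\begin{lemma}\label{lem:color}
Let $N\ge80$ and $d\ge1$. Let $a_1,\dots,a_N$ be vectors with $\sum_la_la_l\T\preceq2I$ and $\sum_l\nm{a_l}^2\le d$, and put $M(x)=\sum_lx_la_la_l\T$. Let $L_0,\dots,L_m$ be matrices with $N$ columns, and put $\sigma^2=\frac1N\sum_{i\ge1}\fn{L_i}^2$. Let $\mathcal E\subseteq\R^N$ be a subspace of codimension at most $N/10$. In deterministic polynomial time one can find $x\in\mathcal E\cap[-1,1]^N$, with at least $N/20$ entries equal to $-1$, such that
\[
\nm{M(x)}_2\le C\sqrt{d/N},\qquad\nm{L_0x}\le C\fn{L_0},\qquad\nm{L_ix}\le C(\fn{L_i}+\sigma)\quad(i\ge1).
\]
\end{lemma}
\begin{proof}
\emph{The potential.} Let $u_0=\sqrt{d/N}$. For a symmetric matrix $X$ with eigenvalues $\xi_j$, and $u>\max(0,\lambda_{\max}(X))$, put $Q=(uI-X)^{-1}$ and
\[
\phi_u(X)=\tr\Big(Q-\frac Iu-\frac X{u^2}\Big)=\sum_j\frac{\xi_j^2}{u^2(u-\xi_j)}\ge0 .
\]
Let $\Psi(X)$ be the minimum of $u+\phi_u(X)/N$ over $u\ge u_0$ with $u>\lambda_{\max}(X)$. The minimum is attained, $\Psi(0)=u_0$, and $\Psi(X)\ge\lambda_{\max}(X)$. Fix a minimizer $u$. The right derivative there is non-negative, so
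\[
N\ge-\partial_u\phi_u(X)\ge\sum_j\frac{\xi_j^2}{u^2(u-\xi_j)^2}=\fn{Q-I/u}^2 .
\]
It follows that $\sum_l\nm{Qa_l}^2\le(\sqrt d/u+\sqrt{2N})^2\le6N$.

Call $l$ \emph{good} if $\nm{a_l}^2\le20d/N$ and $\nm{Qa_l}^2\le120$. At most $N/10$ indices are not good, and good indices have $a_l\T Qa_l\le50u_0$. Let $y$ be supported on good indices, with $\nm y\le\eta:=1/(100\sqrt d)$. Then $B=Q^{1/2}M(y)Q^{1/2}$ has $\nm B_2\le50u_0\nm y_1\le1/2$. Hence $u>\lambda_{\max}(X+M(y))$ and $(I-B)^{-1}\preceq I+B+2B^2$. Keeping the same $u$, we get
\[
\Psi(X+M(y))\le\Psi(X)+\frac1N\tr\big((Q^2-u^{-2}I)M(y)\big)+\frac2N\fn{Q^{1/2}M(y)Q}^2 .
\]
The last squared norm is a positive semidefinite form in $y$. On good indices its diagonal entries are $(a_l\T Qa_l)\nm{Qa_l}^2\le6000u_0$. So its restriction to these indices has at most $N/20$ eigenvalues above $120000u_0$. Require $y$ to be orthogonal to their eigenvectors and to annihilate the linear term. This defines a subspace $\mathcal V(X)$, of codimension at most $3N/20+1$, with
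\begin{equation}\label{eq:step}
\Psi(X+M(y))\le\Psi(X)+Cu_0\nm y^2/N\qquad\text{for }y\in\mathcal V(X),\ \nm y\le\eta .
\end{equation}

\emph{The walk.} Start from $x=0$, and let $\Gamma$ be the sum of $yy\T$ over the steps $y$ taken so far. While fewer than $N/10$ entries of $x$ are $\pm1$, choose $y\ne0$ such that:
\begin{enumerate}
\item[(i)] $y\in\mathcal E\cap\mathcal V(M(x))\cap\mathcal V(-M(x))$, and $y_l=0$ whenever $|x_l|=1$;
\item[(ii)] $\langle x,y\rangle=\langle L_0x,L_0y\rangle=\sum_{i\ge1}\langle L_ix,L_iy\rangle=0$;
\item[(iii)] $y$ is orthogonal to the eigenvectors of $\Gamma$ with eigenvalue above $10$;
\item[(iv)] $\langle L_ix,L_iy\rangle=0$ for each $i\ge1$ with $\nm{L_ix}^2>110\sigma^2$.
\end{enumerate}
Scale $y$ to the largest length at most $\eta$ that keeps $x+y$ in the cube, and add it to $x$.

By (ii), $\tr\Gamma=\nm x^2\le N$, so (iii) imposes at most $N/10$ constraints. By (iii), a step changes $\Gamma$ only on an invariant subspace where its norm is at most $10$. Thus $\Gamma\preceq11I$ at all times, and
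\begin{equation}\label{eq:var}
\sum_{\text{steps }y}\nm{Ly}^2=\tr(L\Gamma L\T)\le11\fn L^2\qquad\text{for every matrix }L .
\end{equation}
With (ii), this gives $\nm{L_0x}^2\le11\fn{L_0}^2$ and $\sum_{i\ge1}\nm{L_ix}^2\le11N\sigma^2$. So (iv) also imposes at most $N/10$ constraints. The total is at most $7N/10+5<N$, and $y$ exists. Every step has length $\eta$ or brings a new entry to $\pm1$, so there are at most $N/\eta^2+N$ steps.

\emph{The result.} Summing~\eqref{eq:step} gives $\Psi(\pm M(x))\le Cu_0$, which is the spectral bound. For $i\ge1$, consider the last time at which $\nm{L_ix}^2\le110\sigma^2$. The next step, if there is one, increases $\nm{L_ix}$ by at most $\fn{L_i}$. By (iv) and~\eqref{eq:var}, all later steps together increase $\nm{L_ix}^2$ by at most $11\fn{L_i}^2$. This proves the last bound. Finally, one of $x$ and $-x$ has at least $N/20$ entries equal to $-1$.
\end{proof}

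\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $h_l,z_l,E^{(l)}$ be the columns of $H,Z,E$. Let $f_i$ be the distinct non-zero rows of $E$, scaled to unit length. For $W=\mathrm{diag}(w)$ put $b_i=f_i\T Wf_i$. Start from $W=I$. While the support of $w$ has size $N>r$, apply Lemma~\ref{lem:color} on this support as described below, and replace each $w_l$ by $w_l(1+x_l)$.

The subspace $\mathcal E$ is defined by three requirements:
\begin{enumerate}
\item $\tr(HWH\T)$, $\tr(ZWZ\T)$, $\tr(EWE\T)$ and $\sum_ib_i$ do not change;
\item $x_l=0$ if $w_l\nm{z_l}^2>40\ell/N$;
\item $b_i$ does not change if $b_i>40m/N$.
\end{enumerate}
By the first requirement, $\sum_lw_l\nm{z_l}^2\le\ell$ and $\sum_ib_i\le m$ in every round. So the codimension is at most $4+N/40+N/40\le N/10$. A round at most doubles $b_i$, and $N$ decreases. By the third requirement, every round therefore starts with $b_i\le\max(1,80m/N)$.

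Take $a_l=\sqrt{w_l}\,h_l$ and
\[
L_ix=\sum_lx_lw_lf_{il}z_l,\qquad L_0x=\mathrm{vec}\Big(\sum_lx_lw_lz_l(E^{(l)})\T\Big),
\]
where the sums omit the indices fixed by the second requirement. Then
\[
\fn{L_i}^2\le\frac{40\ell}Nb_i,\qquad\sigma^2\le\frac{40\ell m}{N^2},\qquad\fn{L_0}^2\le\frac{40\ell}N\fn E^2 .
\]
Provided $HWH\T\preceq2I$, Lemma~\ref{lem:color} shows that the round changes $HWH\T$, $ZWE\T$ and $ZWf_i$, in their respective norms, by at most
\[
C\sqrt{d/N},\qquad C\sqrt{\ell/N}\,\fn E,\qquad C\big(\sqrt{\ell/N}+\sqrt{m\ell}/N\big).
\]
Each round multiplies $N$ by at most $19/20$, and each has $N>r$. Summing geometric series gives the three stated bounds after any number of rounds. For $r\ge Cd$ the first of them keeps $HWH\T\preceq2I$, which justifies the next round.
\end{proof}

\section{A structural bound for the difference of two clustering costs}
The next lemma holds for any selection $W$. We keep the notation of the previous section, with $H$ as in Section~\ref{sec:ridge}.
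\begin{lemma}\label{lem:struct}
Let $\cS,\cT$ be $k$-partitions and $\Delta=W-I$. Let $Z$ be either $H$, or a matrix whose rows are an orthonormal basis for the span of $\mu_1,\dots,\mu_k$. Then
\[
|\Err(\cS,\cT)|\le4\nm{H\Delta H\T}_2\,D_\lambda+6\sqrt{D_\lambda}\,\Big(\sum_{i\in\cI}\nm{Z\Delta\rho_i}^2\Big)^{1/2}.
\]
\end{lemma}
The structural bound of~\cite{BM13} involves the residuals of all points. Here only the points of $\cI$ appear. When $\cT$ moves one point out of a large cluster, the sum has a single term.
\begin{proof}
Write $\langle X,X'\rangle_\Delta=\tr(X\Delta(X')\T)$. Let $R=(I-P)A$, $B_1=(I-P')P$ and $B_2=P'(I-P)$, so that $Y=B_1A$ and $P'R=B_2A$. We have $\Err=\langle(I-P')A,(I-P')A\rangle_\Delta-\langle R,R\rangle_\Delta$. Substituting $A=PA+R$ gives
\begin{equation}\label{eq:expand}
\Err=\langle B_1A,B_1A\rangle_\Delta-\langle B_2A,B_2A\rangle_\Delta+2\langle Y,R\rangle_\Delta .
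\end{equation}
Since $B_1-B_2=P-P'$ and $B_1\T B_2=0$, Lemma~\ref{lem:compare}(a) yields
\[
\fn{B_1K}^2+\fn{B_2K}^2=\fn{(P-P')A}^2+\lambda\chi\le4D_\lambda .
\]
As $A=KH$, the first two terms of~\eqref{eq:expand} total at most $4\nm{H\Delta H\T}_2D_\lambda$ in absolute value.

For the third term, factor $Y=UZ$. Take $U=B_1K$ if $Z=H$, and $U=B_1AZ\T$ otherwise. In both cases $\fn U^2\le4D_\lambda$. The rows $u_i$ of $U$ are constant on each cell, because the rows of $B_1$ are. If some cell contains more than half of $S_a$, let $\bar u_a$ be the value of $u_i$ there. Otherwise let $\bar u_a=0$. The residuals of each cluster sum to zero, so
\[
\langle Y,R\rangle_\Delta=\sum_iu_i\T Z\Delta\rho_i=\sum_{i\in\cI}(u_i-\bar u_{a(i)})\T Z\Delta\rho_i .
\]
If $\bar u_a\ne0$, then $S_a$ has more points outside $\cI$ than inside, and those outside have $u_i=\bar u_a$. Hence
\[
\sum_{i\in\cI}\nm{u_i-\bar u_{a(i)}}^2\le2\sum_{i\in\cI}\nm{u_i}^2+2\sum_{i\notin\cI}\nm{u_i}^2\le8D_\lambda .
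\]
Cauchy--Schwarz and $2\sqrt8\le6$ complete the proof.
\end{proof}

\section{Proofs of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:sup}}
\begin{framed}
\noindent{\bf Algorithm 1: Supervised selection.} Input: $A,\cS,\eps,r$.
\begin{enumerate}
\item Compute $H$ as in Section~\ref{sec:ridge}, with $d=\lceil2k/\eps\rceil$.
\item Let the rows of $Z$ be an orthonormal basis for the span of the centroids of $\cS$.
\item Return ${\sf RowwiseSampling}(H,Z,A-P_\cS A,r)$.
\end{enumerate}
\end{framed}
Lemma~\ref{lem:sparse} applies with $2d$ in place of $d$, with $\ell=k$, and with $e_i=\rho_i$. Let $\cT\ne\cS$, so that $G>0$. By Lemmas~\ref{lem:struct}, \ref{lem:compare}(b) and~\ref{lem:stable},
\[
|\Err|\le C\Big(\sqrt{\frac dr}+\frac{\sqrt{mk}}r\Big)D_\lambda\le C\Big(\sqrt{\frac k{\eps^3r}}+\frac{\sqrt{mk}}{\eps r}\Big)G\le\frac G2 .
\]
Thus $\cF_W(\cT)-\cF_W(\cS)\ge G/2>0$.

For the last claim it suffices that equal points have equal residuals. If equal points lie in different clusters, exchanging them preserves the cost. By uniqueness both clusters are then singletons, and both residuals are zero.\qed

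\subsection{Proof of Theorem~\ref{thm:local}}
\begin{framed}
\noindent{\bf Algorithm 2: Unsupervised selection.} Input: $A,d,r$.
\begin{enumerate}
\item Compute $H$ as in Section~\ref{sec:ridge}, and $E=A(I-H\T H)$.
\item Return ${\sf RowwiseSampling}(H,H,E,r)$.
\end{enumerate}
\end{framed}
Lemma~\ref{lem:sparse} applies with $2d$ in place of both $d$ and $\ell$. We show that the rows $e_i$ of $E$ can stand in for the unknown residuals. By~\eqref{eq:ridge}, $\fn E^2\le2d\lambda$, and the mean of the $e_i$ over $S_a$ is $H\T v_a$, where
\[
v_a=\lambda K^+\one_{S_a}/s_a,\qquad\nm{v_a}\le\sqrt{\lambda/s_a}.
\]
For $i\in S_a$ we therefore have $(I-H\T H)\rho_i=e_i-H\T v_a$, that is,
\[
\rho_i=e_i+H\T(H\rho_i-v_a).
\]
Both $\nm{e_i}$ and $\nm{H\rho_i-v_a}$ are at most $\beta_i:=\nm{\rho_i}+\sqrt{\lambda/s_a}$. Consequently
\[
\nm{H\Delta\rho_i}\le\nm{H\Delta e_i}+C\sqrt{d/r}\,\beta_i,\qquad\sum_{i\in\cI}\beta_i^2\le4D_\lambda,
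\]
where the second bound is Lemma~\ref{lem:compare}(b). Insert this in Lemma~\ref{lem:struct} with $Z=H$. The estimate $\nm{H\Delta e_i}\le C(\sqrt{d/r}+\sqrt{md}/r)\beta_i$ gives~\eqref{eq:local1}. The estimate $\sum_i\nm{H\Delta e_i}^2\le C(d/r)\,d\lambda$ gives~\eqref{eq:local2}.\qed

\subsection{Proof of Theorem~\ref{thm:unsup}}
Let $\cT$ minimize $\cF_W$, so that $G\le|\Err|$. If $r\ge C\sqrt{mk}/\eps^{3/2}$, then~\eqref{eq:local1} and Lemma~\ref{lem:stable} give $|\Err|\le G/2$. Hence $G=0$ and $\cT=\cS$.

In general, \eqref{eq:local2} and Lemma~\ref{lem:stable} give
\[
G\le C\sqrt{d/r}\,\Big(G/\eps+\sqrt{\cF(\cS)\,G/\eps}\Big).
\]
For $r\ge Ck/\eps^3$ the first term is at most $G/2$, and so $G\le Cd\,\cF(\cS)/(\eps r)$. If $\cF(\cS)=0$, then again $\cT=\cS$. Otherwise $g\ge\cF(\cS)/d>0$, and Lemmas~\ref{lem:compare} and~\ref{lem:stable} yield
\[
\mis(\cS,\cT)\le\frac{3\chi}k\le\frac{24D}{kg}\le\frac{72\,G}{\eps kg}\le\frac{Cd^2}{\eps^2kr}\le\frac{Ck}{\eps^4r}.
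\]
This proves both claims.\qed

\subsection{Proof of Theorem~\ref{thm:low1}}
Both lower bounds use the same layout. There are $\lfloor k/2\rfloor\ge k/3$ \emph{groups}. Each has a private block of $n_0$ features and is zero on the other blocks. Inside its block, a group consists of a cluster $S_+$ and its reflection $S_-=-S_+$. One further feature is constant on each group and spaces the groups apart. If $k$ is odd, we add a cluster of coincident points, which is zero on all blocks and is spaced from the groups in the same way.

Here let $n_0=\lfloor m/k\rfloor-1\ge m/(2k)\ge1/(2\eps^2)$, and use spacing $3$. Let $v=\one/\sqrt{n_0}$. The cluster $S_+$ consists of $L$ copies of $v$, called \emph{anchors}, and the points
\[
q_l=4\eps v-\one_{\{l\}},\qquad l=1,\dots,n_0 .
\]
The extra cluster, if present, consists of $L$ anchors. There are at most $m$ distinct points.

\emph{Stability.} We have $\nm{q_l-v}^2\le4$ and
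\[
\nm{q_l+v}^2-\nm{q_l-v}^2=4\big(4\eps-n_0^{-1/2}\big)\ge8\eps .
\]
Anchors of other groups are at squared distance at least $9$. So for every point $i$, every anchor $j$ of its own cluster, and every anchor $j'$ of another cluster,
\begin{equation}\label{eq:margin}
\delta_{ij'}\ge(1+\eps)\delta_{ij}+4\eps .
\end{equation}
Let $L\to\infty$; the implied constants below depend neither on $L$ nor on the perturbation. Suppose $\cT$ is at least as good as $\cS$ for a perturbation $\delta'$. Then $\cF(\cT)\le2\cF(\cS)=O(1)$. Each cluster of $\cT$ therefore has $O(1)$ anchors outside its most frequent anchor location. There are $k$ locations and $k$ clusters, so $\cT$ arises from $\cS$ by moving $O(1)$ points.

All clusters then have size $L+O(1)$, and coincident anchors have $\delta'=0$. Up to $O(1/L)$, the perturbed cost thus changes by a sum over the moved points. Each term is the mean of $\delta'$ to the new cluster's anchors, minus the mean of $\delta'$ to the old cluster's anchors. By~\eqref{eq:margin} each term is at least $4\eps$. For large $L$ no point can move, and $\cS$ is $\eps$-stable.

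\emph{Few features fail.} If fewer than $\sqrt{mk}/(17\eps)$ features are selected, then in some block the selected set $J$ has $|J|<\sqrt{n_0}/(4\eps)$. Suppose $J\ne\emptyset$. Restricted to $J$, the mean of the $q_l$ with $l\in J$ is
\[
\big(4\eps/\sqrt{n_0}-1/|J|\big)\one_J .
\]
This is a negative multiple of $\one_J$, while $v$ restricts to a positive multiple. So the restricted hull of $S_+$ contains the origin, and by symmetry so does that of $S_-$. The same is trivially true if $J=\emptyset$. Features outside the block are constant on the group. Hence the two hulls intersect, and they still do after any linear map.

In a unique optimum, a point of a non-singleton cluster is strictly closer to its own centroid than to any other. A hyperplane would then strictly separate $S_+$ from $S_-$, which is impossible.\qed

\subsection{Proof of Theorem~\ref{thm:low2}}
Let $s=m/k$. Let $h$ be the power of two with $12r/k\le h<24r/k$, and let $n_0=64h^2$. The bound on $r$ gives $s\ge4n_0$. We place spikes of every dyadic height, so that each feature causes errors in proportion to its weight.

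\emph{Set systems.} For $\tau\in\{2,4,\dots,h\}$ put $b=h/\tau$. We construct a family $\mathcal B_\tau$ of subsets of $\{1,\dots,n_0\}$, with repetitions allowed, such that:
\begin{itemize}
\item each set has size at most $b^2$, and each element lies in at most $b$ sets;
\item each $J$ with $|J|\le\tau$ meets at least $b|J|/4$ sets.
\end{itemize}
For $b\le4$ take the singletons. For $b\ge8$, let each element make $b$ independent uniform choices among $n_0/b$ bins. Fix $J$ of size $j\le\tau$ and reveal its $jb$ choices in turn. Each repeats an earlier bin with probability at most $jb^2/n_0\le1/(64\tau)$. So $J$ meets fewer than $jb/2$ bins with probability at most $2^{jb}(64\tau)^{-jb/2}$. The union bound over all $J$ is at most
\[
\sum_{j\ge1}\big(64\tau^2b^2(16\tau)^{-b/2}\big)^j\le\sum_{j\ge1}64^{-j}<1 .
\]
Fix a successful outcome and cut each bin into as few pieces of size at most $b^2$ as possible. This gives at most $2n_0/b$ sets, and does not decrease the number of sets met by any $J$. All the families together contain at most $4n_0$ sets.

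\emph{The instance.} Use the layout above with spacing $16h$ and clusters of size $s$. Put $L=\lfloor s/(4n_0)\rfloor\ge s/(8n_0)$. The cluster $S_+$ has $L$ copies of $\one-\tau\one_B$ for each $\tau$ and each $B\in\mathcal B_\tau$. Its remaining points equal $\one$. Since $\tau\sqrt{|B|}\le h$ and $\nm\one=8h$, the clusters lie in balls of radius $h$ whose centers are at least $16h$ apart.

To check stability, take $\cT\ne\cS$. For $i\in S_a\cap T_b$, the positive entries in row $i$ of $P-P'$ sum to
\begin{equation}\label{eq:omega}
\omega_i=1-\frac{n_{ab}}{\max(s_a,t_b)} .
\end{equation}
By~\eqref{eq:chi}, $\sum_i\omega_i\le3s\chi/2$, and the entries of $P'$ that join different clusters of $\cS$ sum to $s\chi/2$. Hence $D_-\le\frac34s\chi(2h)^2$ and $D_+\ge\frac14s\chi(14h)^2$. Since $\chi>0$, \eqref{eq:stable} shows that $\cS$ is $1$-stable.

\emph{Counting errors.} Fix $W$ and a minimizer $\cT$ of $\cF_W$. If a block has no selected feature, the points of its group coincide in the reduced data. We may then permute them so that, in each cluster of $\cT$, the numbers of points from $S_+$ and $S_-$ differ by at most one. The partition remains optimal, and this group has at least $s-1$ errors under any matching of clusters.

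Fix a matching. At least $k/3-2r/h\ge k/6$ blocks have at most $h/2$ selected features. It suffices to find $cs/h$ errors in each of their groups. Take such a group. We may assume that it has a selected feature and at most $s/4$ errors. Let $T_\pm$ be the clusters matched to $S_\pm$, with centroids $\nu_\pm$.

In any one feature of the block, the spikes in $S_+$ total at most $Lh\log_2h\le s/256$. The sum of this feature over $T_+$ is therefore at least $3s/4-s/256>0$. Symmetrically, its sum over $T_-$ is negative. So the vector $\theta$ with entries $\theta_l=w_l(\nu_{+,l}-\nu_{-,l})$, for $l$ in the block, is non-negative and non-zero. Scale it to have sum $1$.

In the reduced data each point is at least as close to its own centroid as to any other. So there is a threshold $\theta_0$ such that the points $q$ of the group satisfy $\theta\T q\ge\theta_0$ in $T_+$ and $\theta\T q\le\theta_0$ in $T_-$. If $q\in S_+$ has $\theta\T q<0$, then $q$ or its reflection must be misclassified.

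Let $J_\tau=\{l:1/\tau<\theta_l\le2/\tau\}$, so $|J_\tau|\le\tau$. As $\theta$ has at most $h/2$ non-zero entries, those not exceeding $1/h$ sum to at most $1/2$. Thus $\sum_\tau|J_\tau|/\tau\ge1/4$. If $B\in\mathcal B_\tau$ meets $J_\tau$, then $\theta\T(\one-\tau\one_B)<0$. The number of errors in the group is therefore at least
\[
L\sum_\tau\frac h\tau\cdot\frac{|J_\tau|}4\ge\frac{Lh}{16}\ge\frac s{8192\,h}.
\]
Summing over $k/6$ groups and dividing by $m$ gives $\mis(\cS,\cT)\ge c/h\ge ck/r$.\qed

\subsection{Proof of Proposition~\ref{prop:center}}
Let $\cS$ be $\eps$-center-stable. Take $\cT\ne\cS$ and any centers $\nu_b$, and put $G'=\sum_i\nm{p_i-\nu_{b(i)}}^2-\cF(\cS)$. Inflate every squared distance by $1+\eps$, except those of the pairs $(i,\nu_{b(i)})$. Let $y_a$ be optimal centers for $\cS$ under this perturbation; they exist by lower semicontinuity. With $\mathcal U=\{i:y_{a(i)}\ne\nu_{b(i)}\}$, center-stability says
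\begin{equation}\label{eq:center}
\alpha+\eps\beta<G',\qquad\text{where }\alpha=\sum_as_a\nm{\mu_a-y_a}^2,\quad\beta=\sum_{i\in\mathcal U}\nm{p_i-y_{a(i)}}^2 .
\end{equation}
We draw three consequences.

(1) \emph{$\fn Y^2\le12G/\eps$.} Let the $\nu_b$ be the centroids of $\cT$. Then $\sum_{i\in\mathcal U}\nm{p_i-\nu_{b(i)}}^2=\beta+G-\alpha$. The triangle inequality gives $\fn{(P-P')A}\le\sqrt\alpha+\sqrt\beta+\sqrt{\beta+G}$, and the claim follows from~\eqref{eq:center}.

(2) \emph{$\nm{\rho_i}\le5z/\eps$ for $i\in S_a$, where $z=\nm{\mu_a-\mu_{a'}}$ and $a'\ne a$.} We may assume $s_a>1$. Move $i$ to cluster $a'$ and keep the centers of $\cS$. The numbers $\nm{p_j-\mu_{a'}}^2-\nm{\rho_j}^2$, for $j\in S_a$, are non-negative, sum to $s_az^2$, and include $G'$. So~\eqref{eq:center} rules out $y_a=\mu_{a'}$. Thus $i\in\mathcal U$, and $\eps\nm{\rho_i}^2/2\le G'\le2z\nm{\rho_i}+z^2$, which gives the claim.

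(3) \emph{$\cF_a\le8g/\eps$.} Merge the cheapest pair of clusters, and let $\nu$ be the centroid now serving $S_a$. Then $\nm{\nu-\mu_a}^2\le g$. Suppose one point has $\nm{\rho_i}^2>\cF_a/2$. Making it a singleton cannot beat $\cS$, so $\nm{p_i-\nu}^2\le g$ and $\cF_a\le8g$. Otherwise split $S_a$ into two parts, each carrying at least a quarter of $\cF_a$. Give one part a new center $\nu'\ne\nu$. One of the parts lies in $\mathcal U$, so $\cF_a/4\le2\alpha+2\beta\le2G'/\eps$. As $\nu'\to\nu$ we have $G'\to g$.

Now $D_-\le2\sum_i\omega_i\nm{\rho_i}^2$, with $\omega_i$ as in~\eqref{eq:omega}. For $i\in S_a\cap T_b$,
\[
\omega_i\le1-\frac{n_{ab}^2}{s_at_b}=\sum_{a'\ne a}\frac{n_{a'b}}{t_b}+\frac{n_{ab}}{t_b}\Big(1-\frac{n_{ab}}{s_a}\Big).
\]
By (2) and~\eqref{eq:Y}, the first part contributes at most $50\fn Y^2/\eps^2$ to $\sum_i\omega_i\nm{\rho_i}^2$. By~\eqref{eq:chi} with the partitions exchanged, the second contributes at most $\frac\chi2\max_a\cF_a\le8\fn Y^2/\eps$. With (1) this gives $D_-\le CG/\eps^3$. Since $G>0$, \eqref{eq:stable} proves the first claim.

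For the second claim, scale the instance of Theorem~\ref{thm:low2} so that the balls have radius $1$ and their centers $o_a$ are at least $16$ apart. Fix a perturbation and any solution with $k$ centers. Say that a center is \emph{near} $a$ if its distance from $o_a$ is less than $8$; no center is near two clusters. We choose centers for $\cS$ and compare costs.
\begin{itemize}
\item If exactly one center is near $a$, and it is within $3$ of $o_a$, use it for $S_a$. A point that changes center now pays at most $32$ instead of at least $49$.
\item In all other cases use $o_a$, at cost at most $2s$. This saves at least $2s$ if exactly one center is near $a$, and at least $47s$ if none is. It loses at most $2s$ if several are.
\end{itemize}
There are at least as many clusters with no near center as with several. So the total saving is at least $2$ unless the solution's partition is $\cS$.\qed

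\section{Related work}
The closest results are those on feature selection with a cost guarantee. The randomized algorithms of~\cite{BMD09,BZMD15} reach a factor $3+\eps$ with $O(k\eps^{-2}\log(k/\eps))$ features. Boutsidis and Magdon-Ismail~\cite{BM13} introduced deterministic supervised and unsupervised algorithms and raised the question studied here. Avron and Boutsidis~\cite{AB13} consider selection without rescaling. Cohen et al.~\cite{CEMMP15} reach $1+\eps$ deterministically with $O(k/\eps^2)$ features. The split into quadratic and cross terms in~\eqref{eq:expand} follows their approach, and the matrix $H$ comes from~\cite{CMM17}. For feature extraction, $O(\eps^{-2}\log(k/\eps))$ dimensions preserve all clustering costs~\cite{MMR19}. All these $(1+\eps)$ bounds are independent of $m$, which our lower bounds show to be impossible when selected features must preserve every label.

Perturbation stability is due to Bilu and Linial~\cite{BL12} and was brought to center-based clustering in~\cite{ABS12}, where the aim is to compute the optimum efficiently. The merging cost $g$ is related to the separation condition of~\cite{ORSS06}. The use of $\chi$ to pass from costs to labels goes back to Meil\u a~\cite{Mei06}. In statistics, feature selection for clustering usually assumes that a small set of features carries the signal~\cite{WT10,WAS14}. We make no such assumption, and in our hard instances the signal is spread evenly over each block.

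Lemma~\ref{lem:sparse} descends from the spectral sparsification of~\cite{BSS12} and its two-set versions in~\cite{BDM14}. Its first inequality, taken alone, is known~\cite{CNW16}. Bounds like its second are standard in multiple-response regression, where the error over the responses is measured in aggregate~\cite{BDM13,WY24}. Sparsification by partial coloring is due to~\cite{RR20}. The deterministic walk, including the removal of large eigenvalues of the second-order term, is from~\cite{PV23,LWZ25}. Protecting the few constraints that have become large is a classical device in discrepancy theory~\cite{BF81,LM15}, and controlling the covariance of the walk is also familiar there~\cite{BDG16}. What we add is the simultaneous bound for all $m$ rows, whose term $\sqrt{m\ell}/r$ is the source of the threshold $\sqrt{mk}$.

\end{document}
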